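\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Practical Output Consensus\\ for the Ran--Xie Protocol with Limited Data Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Ran and Xie (2021), with one necessary correction. The theorem concerns uncertain strict-feedback agents that use extended state observers (ESOs) and exchange quantized messages over a connected undirected graph. Integrating the observer error equation reduces the closed loop to a network of exact integrators with a small error at the encoder inputs, and a single induction handles that network. We keep the original hypotheses, including the stipulation that the observer saturations are inactive after the initial transient, and we show that all sufficiently large saturation levels meet it. Observer convergence and practical consensus follow uniformly on the compact set of initial states, even with a three-level quantizer. Recovery of the full-information trajectory follows whenever that trajectory avoids the quantizer thresholds, which it does for almost every initial state. A two-agent example shows that the original recovery claim is false without this restriction.
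\end{abstract}

\section{Introduction}

Agents that seek consensus over digital links can send only finitely many symbols per step. For first-order agents, Carli, Bullo, and Zampieri (2010) reached exact agreement by means of dynamic encoders and decoders. Li, Fu, Xie, and Zhang (2011) proved that a uniform quantizer with a geometrically shrinking scale needs only three levels on any connected undirected graph.

For a single uncertain nonlinear plant, an extended state observer (ESO) estimates the state together with the unknown dynamics (Han, 2009). Saturating the estimates protects the plant from peaking (Esfandiari \& Khalil, 1992), and a high observer gain recovers the nominal trajectories (Atassi \& Khalil, 1999; Freidovich \& Khalil, 2008).

Ran and Xie (2021) joined these two lines of work. Their Theorem 2 asserts convergence of the observers, practical output consensus, and recovery of the full-information outputs on $[0,\infty)$. Its proof carries several observer error terms through the consensus recursion, diagonalizes the Laplacian, estimates a convolution sum, and distinguishes three regimes of the scaling function. It also draws on results of Li et al.\ (2011) and Dong (2019). We know of no other proof of this theorem. The closest later work is Ran, Feng, Li, and Xie (2022), which states the first two conclusions under denial-of-service attacks. Its main text, the only part with which we compare, sets up the same perturbed recursions.

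Two difficulties must be met by any proof. Firstly, the network average has no restoring force, so an observer error of size $O(\eps)$ could move it by $O(\eps t)$. Secondly, the quantizer is discontinuous, so the usual theorems on continuous dependence do not apply. It turns out that the remedy for the first difficulty also removes most of the computation. The contributions are as follows.
\begin{enumerate}[i)]
\item After the initial transient, the \emph{integral} of the observer error is $O(\eps)$ over intervals of any length. The error can therefore be moved out of the dynamics and into the encoder input. What remains is a one-step induction on two inequalities, with no convolution sum and no cases. Only elementary linear algebra, analysis and differential equations are used.
\item Ran and Xie stipulate that the observer saturations are inactive after the transient. Our proof works under this stipulation. It also derives the stipulation from a margin condition that all sufficiently large saturation levels satisfy.
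\item Under either condition, we obtain the first two conclusions for every initial state in the given compact set. We obtain the third whenever the full-information loop meets no quantizer threshold, and show by example that it can fail otherwise. For every initial state, recovery holds if the full-information loop may round either way at a threshold.
\end{enumerate}

Several ingredients are borrowed. The protocol is that of Ran and Xie (2021), and the error equations and constants in Lemma 1 go back to Li et al.\ (2011). The integral identity is a form of the integral action of extended observers (Freidovich \& Khalil, 2008). Ran et al.\ (2022) state a related $o(\sqrt\eps)$ bound for the integrated error in the transmitted variable. Exit-time arguments, and the splitting of time into a finite horizon and a tail, are standard for high-gain observers (Atassi \& Khalil, 1999). Closing the graph of a discontinuous map to describe vanishing noise is standard as well (Sanfelice, Goebel, \& Teel, 2008). The simplification offered here is the reduction in i).

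\section{Problem Formulation}

\subsection{Notation}

The Euclidean and maximum norms, and the matrix norms they induce, are $\|\cdot\|$ and $\|\cdot\|_\infty$. All entries of $J_N\in\mathbb R^{N\times N}$ equal $1/N$. Dropping the agent index from a variable means stacking it over the agents. The letters $C,c$ denote positive constants that may change from line to line. They never depend on time, on the observer parameter $\eps$, or on the initial state within the compact set $\Omega$ fixed below.

\subsection{Communication Graph}

The graph $\mathcal G$ has $N\ge2$ vertices, unit edge weights, maximum degree $d^*$ and Laplacian $\cL$. When it is undirected and connected, $\cL$ is symmetric with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and $J_N\cL=\cL J_N=0$. For a sampling period $T>0$, put $\rho_h=\max_{i\ge2}|1-T\lambda_i|$. Then
\begin{equation}\label{graph}
\|\cL\|=\lambda_N,\qquad \|I+T\cL\|_\infty=1+2Td^*,\qquad
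\|(I-T\cL)v\|\le\rho_h\|v\|\ \text{ if }J_Nv=0.
\end{equation}

\subsection{Problem Statement}

Agent $i$ has relative degree $r\ge1$ and obeys
\begin{equation}\label{plant}
\begin{aligned}
\dot x_{im}&=f_{im}(x_{i1},\dots,x_{im})+x_{i,m+1},\quad 1\le m<r,\\
\dot x_{ir}&=f_{ir}(x_i,z_i,\omega_i)+u_i,\qquad
\dot z_i=f_{i0}(x_i,z_i,\omega_i),\qquad y_i=x_{i1},
\end{aligned}
\end{equation}
where $f_{i0}\in C^1$ and $f_{im}\in C^{r+1-m}$ for $1\le m\le r$. The following assumptions are those of Ran and Xie (2021).

\head{Assumption A1.} Each $\omega_i$ is bounded and has a bounded derivative.

\head{Assumption A2.} Each $z_i$-subsystem is bounded-input-bounded-state stable: bounds on $z_i(0)$ and on the input $(x_i,\omega_i)$ give a bound on $z_i$ that depends only on those bounds.

\head{Assumption A3.} $\mathcal G$ is undirected and connected.
\medskip

For an integer $K\ge1$, let $\cQ(\nu)$ be the set of points of $\{-K,\dots,K\}$ nearest to $\nu$. This set-valued map has a closed graph. We call $\nu$ a \emph{tie} if $\cQ(\nu)$ has two elements. The quantizer $q(\nu)$ is the element of $\cQ(\nu)$ of largest modulus. It is \emph{overloaded} if $|\nu|>K+\frac12$; otherwise the rounding error is at most $\frac12$. Both $\cQ$ and $q$ act on vectors componentwise. The task is to bring the outputs $y_i$ together when each agent broadcasts one value of $q$ per period.

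\section{Consensus Under Full Information}

Put $\varrho_{im}=y_i^{(m-1)}$ and $\varrho_i=(\varrho_{i1},\dots,\varrho_{ir})$. By induction, $\varrho_{im}-x_{im}$ is a $C^{r+2-m}$ function of $x_{i1},\dots,x_{i,m-1}$ for $m\le r$. Hence $x_i\mapsto\varrho_i$ is a $C^2$ diffeomorphism of $\mathbb R^r$, and
\[
\dot\varrho_{im}=\varrho_{i,m+1}\quad(m<r),\qquad
\dot\varrho_{ir}=F_i(\varrho_i,z_i,\omega_i)+u_i
\]
with $F_i\in C^1$. The symbol $\varrho_{i,r+1}$ is reserved for the extended state $F_i(\varrho_i,z_i,\omega_i)$. The initial state $(\varrho(0),z(0))$ ranges over a compact set $\Omega$, which may be a single point.

Choose a Hurwitz polynomial $\sum_{m=1}^rk_m\lambda^{m-1}$ with $k_r=1$, and let $s_i=\sum_{m=1}^rk_m\varrho_{im}$. Read as an equation for $y_i$, this is a stable linear equation of order $r-1$ with input $s_i$. Variation of constants bounds $\varrho_{i1},\dots,\varrho_{i,r-1}$, and the equation itself then bounds $\varrho_{ir}$. Thus
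\begin{equation}\label{filter}
\|\varrho_i(t)\|\le Ce^{-c(t-t_0)}\|\varrho_i(t_0)\|+C\sup_{[t_0,t]}|s_i|,\qquad t\ge t_0.
\end{equation}
By linearity, \eqref{filter} also applies to the difference of two agents or of two trajectories.

Fix $C_s>\max_\Omega\|s\|_\infty$. Throughout the paper, the parameters satisfy
\begin{gather}
0<T<\frac2{\lambda_N},\qquad \rho_h<\gamma<1,\qquad
K+\frac12>K_1:=\frac{\sqrt N\,T^2\lambda_N^2}{2\gamma(\gamma-\rho_h)}+\frac{1+2Td^*}{2\gamma},\label{par1}\\
\beta_0>C_s\max\left\{\frac1{K+1/2},\ \frac{2(\gamma-\rho_h)}{T\lambda_N}\right\}.\label{par2}
\end{gather}

\head{Remark 1.} Every parameter choice of Ran and Xie (2021) is included. Their conditions on $T,\gamma,K$ are equivalent to \eqref{par1}. Their lower bound on $\beta_0$ contains both terms of \eqref{par2}, the second multiplied by $2\gamma+T\lambda_N>\rho_h+T\lambda_N\ge1$. They allow $C_s=\max_\Omega\|s\|_\infty$, but \eqref{par2} is strict and survives a slight increase of $C_s$.
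\medskip

Let $\xi_k\in\mathbb R^N$ collect the encoder states at time $kT$. Each decoder runs the same recursion as its encoder and so reproduces the corresponding entry of $\xi_k$. With $\beta_k=\beta_0\gamma^k$, the full-information protocol is
\begin{equation}\label{protocol}
\begin{aligned}
&\xi_0=0,\qquad \xi_{k+1}=\xi_k+\beta_k\,q\!\left(\frac{s((k+1)T)-\xi_k}{\beta_k}\right),\\
&u_i=-\sum_{m=1}^rk_m\varrho_{i,m+1}-(\cL\xi_k)_i\quad\text{on }[kT,(k+1)T).
\end{aligned}
\end{equation}
It gives $\dot s=-\cL\xi_k$. Its trajectories are marked by $\star$. We study this integrator network with an error allowed at the encoder input.

\head{Definition 1.} Let $\mu\ge0$. A \emph{$\mu$-run} is a continuous function $p:[0,\infty)\to\mathbb R^N$ with $\|p(0)\|_\infty\le C_s$ such that, writing $p_k=p(kT)$,
\[
\begin{aligned}
&\dot p=-\cL\xi_k\ \text{ on }(kT,(k+1)T),\qquad \xi_0=0,\qquad \xi_{k+1}=\xi_k+\beta_k\Delta_{k+1},\\
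&\Delta_{k+1}\in\cQ\!\left(\frac{p_{k+1}-\xi_k}{\beta_k}+w_{k+1}\right),\qquad \beta_k=\max\{\beta_0\gamma^k,b\},
\end{aligned}
\]
for some errors with $\|w_{k+1}\|_\infty\le\mu$ and some floor $0\le b\le\min\{\mu,\beta_0\}$.

\head{Lemma 1.} \emph{Assume A3, \eqref{par1} and \eqref{par2}. There are $\mu_0,C>0$ such that, in every $\mu$-run with $\mu\le\mu_0$, no quantizer is overloaded and}
\begin{equation}\label{decay}
\|p(t)-J_Np(0)\|\le C\beta_k\qquad(k\ge0,\ t\ge kT).
\end{equation}

\head{Proof.} By \eqref{par1} and \eqref{par2}, we can choose $\mu_0>0$ with
\[
\max\{C_s/\beta_0,\ (1+2\mu_0)K_1\}<K+\tfrac12-\mu_0.
\]
Put $h=\frac12+\mu_0$, $a=\sqrt N\,T\lambda_N/(\gamma-\rho_h)$, $e_k=p_k-\xi_k$ and $\delta_k=p_k-J_Np_0$. Since $J_Np$ is constant, $J_N\delta_k=0$. We claim that for all $k\ge0$,
\begin{equation}\label{inv}
\|\delta_{k+1}\|\le ah\beta_k,\qquad \|p_{k+1}-\xi_k\|_\infty<(K+\tfrac12-\mu_0)\beta_k.
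\end{equation}
The second inequality excludes overload at step $k+1$, and therefore gives $\|e_{k+1}\|_\infty\le h\beta_k$.

For $k=0$ we have $p_1=p_0$, so $\|p_1-\xi_0\|_\infty\le C_s$ and $\|\delta_1\|\le\sqrt N\,C_s\le a\beta_0/2$. If \eqref{inv} holds for $k-1$, then \eqref{graph} gives
\begin{align*}
\|\delta_{k+1}\|&=\|(I-T\cL)\delta_k+T\cL e_k\|
\le(\rho_ha+\sqrt N\,T\lambda_N)h\beta_{k-1}=ah\gamma\beta_{k-1},\\
\|p_{k+1}-\xi_k\|_\infty&=\|(I+T\cL)e_k-T\cL\delta_k\|_\infty
\le(1+2Td^*+T\lambda_Na)h\beta_{k-1}=2hK_1\gamma\beta_{k-1}.
\end{align*}
As $\gamma\beta_{k-1}\le\beta_k$, this proves \eqref{inv}. Finally, \eqref{decay} follows because $p$ is affine between samples, $\delta_0=\delta_1$, and $\gamma\beta_{k-1}\le\beta_k\le\beta_{k-1}$. \done

An \emph{ideal motion} $\varrho^\circ$ is a trajectory of the full-information loop that starts in $\Omega$ and may round ties either way. Equivalently, its signal $s^\circ$ is a $0$-run. By \eqref{filter} and \eqref{decay}, we can fix $R$ such that
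\[
\|\varrho^\circ(t)\|\le R-1\quad\text{for all ideal motions and all }t\ge0.
\]
An initial state is \emph{tie-free} if the loop \eqref{protocol} started there never meets a tie. In that case $\varrho^\star$ is the only ideal motion from it.

\head{Remark 2.} Almost every initial state is tie-free. Indeed, under \eqref{protocol} the entries of $\xi_k$ and of $s(kT)-s(0)$ lie in $\beta_0\mathbb Z[T,\gamma]$, where $\mathbb Z[T,\gamma]$ is the countable ring generated by $T$ and $\gamma$. A tie thus forces $s_i(0)\in\frac12\beta_0\mathbb Z[T,\gamma]$ for some $i$. This confines $\varrho(0)$ to countably many hyperplanes.

\head{Lemma 2.} \emph{Assume A1--A3, \eqref{par1} and \eqref{par2}. Let $\varrho^n$ be trajectories of \eqref{plant} that start in $\Omega$ and are defined on intervals $\mathcal I_n$ beginning at $0$. Let $p^n$ be $\mu_n$-runs, with $\mu_n\to0$ and $\sup_{\mathcal I_n}\|s^n-p^n\|\to0$. Then there is an ideal motion $\varrho^\circ$ such that $\sup_{\mathcal I_n}\|\varrho^n-\varrho^\circ\|\to0$ along a subsequence.}

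\head{Proof.} The set $\Omega$ is compact and the alphabet is finite. A diagonal argument gives a subsequence along which the initial states converge and each symbol $\Delta_k^n$ is eventually constant in $n$. Since $p^n(0)$ converges and $\beta_k^n\to\beta_0\gamma^k$, the functions $p^n$ converge uniformly on bounded intervals. The limit $p^\circ$ is a $0$-run, because $\cQ$ has a closed graph. By \eqref{decay},
\[
\sup_{t\ge kT}\|p^n(t)-p^\circ(t)\|\le\|p^n(0)-p^\circ(0)\|+2C\beta_k^n.
\]
Letting $n\to\infty$ and then $k\to\infty$ shows that the convergence is uniform on $[0,\infty)$. As $p^\circ(0)=\lim s^n(0)$, there is an ideal motion from the limiting initial state with $s^\circ=p^\circ$. Now apply \eqref{filter} to $\varrho_i^n-\varrho_i^\circ$ with $t_0=0$. \done

\section{Consensus Under Output Feedback}

\subsection{ESO-Based Protocol}

Agent $i$ now measures only $y_i$ and does not know $F_i$. Its observer starts from zero and obeys
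\begin{equation}\label{eso}
\begin{aligned}
\dot{\hat\varrho}_{im}&=\hat\varrho_{i,m+1}+l_{im}\eps^{-m}(y_i-\hat\varrho_{i1}),\quad 1\le m<r,\\
\dot{\hat\varrho}_{ir}&=\hat\varrho_{i,r+1}+l_{ir}\eps^{-r}(y_i-\hat\varrho_{i1})+u_i,\\
\dot{\hat\varrho}_{i,r+1}&=l_{i,r+1}\eps^{-r-1}(y_i-\hat\varrho_{i1}).
\end{aligned}
\end{equation}
Let $E_i$ be the square matrix with first column $-(l_{i1},\dots,l_{i,r+1})^{\rm T}$, ones on the superdiagonal, and zeros elsewhere. The gains are chosen to make $E_i$ Hurwitz. Let $\overline\varrho_{im}$ be $\hat\varrho_{im}$ clipped to $[-M_m,M_m]$, and put $\overline s_i=\sum_{m=1}^rk_m\overline\varrho_{im}$. The protocol of Ran and Xie is \eqref{protocol} with the substitutions
\begin{equation}\label{subst}
s\to\overline s,\qquad \varrho_{i,m+1}\to\overline\varrho_{i,m+1},\qquad \beta_k=\max\{\beta_0\gamma^k,\sqrt\eps\}.
\end{equation}

\head{Assumption A4.} The levels $M_1,\dots,M_{r+1}>0$ satisfy at least one of the following conditions, for all $i$ and all $1\le m\le r+1$.
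\begin{enumerate}[(a)]
\item There is $\tau_0(\eps)\to0$ such that, for small $\eps$, closed-loop solutions from $\Omega$ have $\overline\varrho_{im}(t)=\hat\varrho_{im}(t)$ at all times $t>\tau_0(\eps)$ at which they exist.
\item There is $\kappa>0$ such that $|\varrho_{im}(t)|\le M_m-\kappa$ whenever a trajectory of \eqref{plant} from $\Omega$, under any input, satisfies $\sup_{[0,t]}\|\varrho-\varrho^\circ\|\le\kappa$ for some ideal motion $\varrho^\circ$.
\end{enumerate}

\head{Remark 3.} Condition (a) is the stipulation of Ran and Xie (2021, Remark 5 and the proof of Lemma 3). Condition (b) does not refer to the observer. All sufficiently large levels satisfy it with $\kappa=1$, since $\|\varrho\|\le R$ bounds $z_i$ and $F_i$ by A1 and A2. If no $F_i$ depends on $z_i$, uniform continuity of $F_i$ on compact sets gives (b) as soon as $M_m>\sup|\varrho_{im}^\circ|$ for each $m$, the supremum being over agents, times and ideal motions. The weak inequality $M_m\ge\sup|\varrho_{im}^\star|$ alone is not enough; see Example 2.

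\subsection{Convergence Analysis}

Put $\tau=\sqrt\eps$ if (b) holds, and $\tau=\max\{\sqrt\eps,\tau_0(\eps)\}$ otherwise. For a closed-loop solution from $\Omega$, let $\mathcal I$ be the largest interval beginning at $0$ on which the solution exists and
\begin{equation}\label{good}
\|\varrho(t)\|\le R,\qquad\text{and}\qquad \overline\varrho_{im}(t)=\hat\varrho_{im}(t)\ \text{ for all }i,m\text{ if }t>\tau.
\end{equation}
The next lemma is the reduction to an integrator network.

\head{Lemma 3.} \emph{Assume A1--A4, \eqref{par1} and \eqref{par2}, and let $\eps$ be sufficiently small. Then either $\mathcal I=[0,\infty)$, or $\mathcal I=[0,t_1]$ with $t_1\ge\tau$ and the solution continues beyond $t_1$. There is a $C\sqrt\eps$-run $p$, with floor $\sqrt\eps$ and with the same quantizer arguments as the closed loop on $\mathcal I$, such that $\sup_{\mathcal I}\|s-p\|\le C\tau$ and, for all $i$ and $1\le m\le r+1$,}
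\begin{equation}\label{close}
|\varrho_{im}(t)-\hat\varrho_{im}(t)|\le C\eps,\qquad \|s(t)-p(t)\|\le C\eps\qquad(t\in\mathcal I,\ t\ge\tau).
\end{equation}

\head{Proof.} We may assume $\tau<\min\{1,T,\beta_0\}$.

\emph{Bounds on $\mathcal I$.} Clipping gives $\|\overline s\|_\infty\le\overline M:=\sum_{m=1}^r|k_m|M_m$. After an update, an entry of $\xi$ is either within $\beta_k/2$ of the encoded value or, under overload, between that value and its own previous value. Hence $\|\xi_k\|_\infty\le\overline M+\beta_0/2$, and so $|u_i|\le C$. By \eqref{good}, A1 and A2, the signals $z_i$, $\dot z_i$, $\dot\varrho_i$, $F_i$ and $\dot F_i$ are bounded by $C$ on $\mathcal I$. The observer is linear with bounded inputs, so there is no finite escape. Thus a bounded $\mathcal I$ is closed, and the solution continues beyond it. Since $\|\varrho(t)\|\le R-1+Ct$ on $\mathcal I$, we have $[0,\tau]\subseteq\mathcal I$ for small $\eps$.

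\emph{The observer error and its integral.} Put $\eta_{im}=\eps^{m-r-1}(\varrho_{im}-\hat\varrho_{im})$ for $1\le m\le r+1$, and $B=(0,\dots,0,1)^{\rm T}$. Then
\begin{equation}\label{error}
\dot\eta_i=\eps^{-1}E_i\eta_i+B\dot F_i.
\end{equation}
Let $t\in\mathcal I$ with $t\ge\tau\ge\sqrt\eps$. Variation of constants gives
\[
\|\eta_i(t)\|\le C\eps^{-r}e^{-ct/\eps}+C\eps\le C\eps,
\]
which proves the first bound in \eqref{close}. The matrix $E_i$ is invertible, so integrating \eqref{error} directly gives
\begin{equation}\label{key}
\int_\tau^t\eta_i=\eps E_i^{-1}\bigl[\eta_i-BF_i\bigr]_\tau^t .
\end{equation}
The right side has norm at most $C\eps$, however large $t$ is.

\emph{The run.} Define $p$ on $\mathcal I$ by $p(0)=s(\tau)$ and $\dot p=-\cL\xi_k$, using the actual encoder states. Since $\xi_0=0$, $p$ is constant on $[0,T]$. Therefore $p(\tau)=s(\tau)$ and $\|s-p\|\le C\tau$ on $[0,\tau]$. In particular, $\|p(0)\|_\infty\le C_s$ for small $\eps$. After time $\tau$, the protocol and \eqref{good} give
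\[
\frac{d}{dt}(s-p)_i=\sum_{m=1}^rk_m(\varrho_{i,m+1}-\hat\varrho_{i,m+1})=\sum_{m=1}^rk_m\eps^{r-m}\eta_{i,m+1}.
\]
Now \eqref{key} proves the second bound in \eqref{close}. At each sampling time $(k+1)T\in\mathcal I$, the encoders act as in Definition 1 with
\[
w_{k+1}=\frac{\overline s((k+1)T)-p_{k+1}}{\beta_k},\qquad
\|w_{k+1}\|_\infty\le\frac{C\eps}{\sqrt\eps}=C\sqrt\eps,
\]
by \eqref{good} and \eqref{close}. If $\mathcal I$ is bounded, continue the run beyond it with zero errors. \done

We can now prove Theorem 2 of Ran and Xie (2021), with its third conclusion corrected.

\head{Theorem 1.} {\itshape Consider the agents \eqref{plant} with the observers \eqref{eso} and the protocol \eqref{protocol}, \eqref{subst}. Assume A1--A4, \eqref{par1} and \eqref{par2}. There are $\eps_0,C>0$ such that, for all $\eps\in(0,\eps_0)$ and all initial states in $\Omega$, the solution exists on $[0,\infty)$, no quantizer is overloaded, and
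\begin{itemize}
\item[(i)] $|\varrho_{im}(t)-\hat\varrho_{im}(t)|\le C\eps$ for all $i$, all $1\le m\le r+1$ and all $t\ge\tau$, where $\tau\to0$ as $\eps\to0$;
\item[(ii)] $\limsup_{t\to\infty}|y_i(t)-y_j(t)|\le C\sqrt\eps$ for all $i,j$.
\end{itemize}
Moreover, as $\eps\to0$,
\begin{itemize}
\item[(iii)] $\sup_{t\ge0}\|y(t)-y^\star(t)\|\to0$ for every tie-free initial state in $\Omega$, uniformly on compact sets of such states;
\item[(iv)] $\inf_{\varrho^\circ}\sup_{t\ge0}\|\varrho(t)-\varrho^\circ(t)\|\to0$ for every initial state in $\Omega$, the infimum being over the ideal motions from that state.
\end{itemize}}

\head{Proof.} We first show that $\mathcal I=[0,\infty)$ for all small $\eps$ and all initial states in $\Omega$. Otherwise there are $\eps_n\to0$ and solutions with $\mathcal I_n=[0,t_n]$. By Lemmas 3 and 2, along a subsequence, $\sup_{\mathcal I_n}\|\varrho^n-\varrho^\circ\|\to0$ for some ideal motion. For large $n$ we then have $\|\varrho^n(t_n)\|<R$, so the first condition in \eqref{good} persists beyond $t_n$. Under (a), so does the second. Under (b), it persists because \eqref{close} gives
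\[
|\hat\varrho^{\,n}_{im}(t_n)|\le M_m-\kappa+C\eps_n<M_m.
\]
This contradicts the maximality of $\mathcal I_n$.

Hence \eqref{close} holds for all $t\ge\tau$, which is (i), and Lemma 1 excludes overload. Since $\beta_k=\sqrt\eps$ for large $k$, \eqref{decay} and \eqref{close} give $\limsup_{t\to\infty}|s_i-s_j|\le C\sqrt\eps$. Apply \eqref{filter} to $\varrho_i-\varrho_j$, and let $t\to\infty$ and then $t_0\to\infty$. This gives (ii).

Finally, take any $\eps_n\to0$ and any initial states in $\Omega$. By Lemmas 3 and 2, a subsequence of the trajectories converges uniformly on $[0,\infty)$ to an ideal motion. With the initial state held fixed, this proves (iv). Suppose instead that the initial states lie in a compact tie-free set. By Lemma 2 with $\mu_n=0$, the corresponding trajectories $\varrho^{\star n}$ also converge uniformly to an ideal motion, along a further subsequence. The two limits start at the same tie-free state, so they coincide. This proves (iii). \done

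\head{Remark 4.} Given $\sigma>0$, the quantities in (i)--(iii) are at most $\sigma$ for small $\eps$, which is the form used by Ran and Xie. They write a limit in (ii) without showing that it exists, and we read it as an upper limit. They state (iii) with no restriction on ties, and Example 1 refutes that version.
\medskip

Their result for a fixed alphabet (Theorem 3 of their paper) follows, with the same correction. The case $K=1$ uses three levels, or one bit if zero is signalled by silence.

\head{Theorem 2.} {\itshape Fix any integer $K\ge1$ and any $\theta\in(0,1)$. Theorem 1 remains true if \eqref{par1} is replaced by $\gamma=1-(1-\theta)T\lambda_2$ and
\[
0<T<\min\left\{\frac2{\lambda_2+\lambda_N},\
\frac{2K\theta\lambda_2}{\sqrt N\lambda_N^2+2\theta\lambda_2d^*+(2K+1)(1-\theta)\theta\lambda_2^2}\right\}.
\]}

\head{Proof.} The first bound on $T$ gives $T<2/\lambda_N$ and $\rho_h=1-T\lambda_2$. Hence $\gamma<1$ and $\gamma-\rho_h=\theta T\lambda_2>0$. After multiplication by $2\gamma$, the inequality $K_1<K+\frac12$ reads
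\[
\frac{\sqrt N\,T\lambda_N^2}{\theta\lambda_2}+1+2Td^*<(2K+1)\bigl(1-(1-\theta)T\lambda_2\bigr).
\]
This is the second bound on $T$. So \eqref{par1} holds. \done

\section{Examples}

Two examples show that the restrictions on ties and on saturation levels cannot simply be dropped. Both use two adjacent agents with $r=1$, a case included by Ran and Xie (2021, Remark 1). Take
\[
T=\tfrac12,\quad \gamma=\tfrac14,\quad K=16,\quad C_s=2,\quad \beta_0=2,\quad (l_{i1},l_{i2})=(2,1).
\]
Then $\lambda_2=2$, $\rho_h=0$ and $K_1=8\sqrt2+4<16$. The lower bound that Ran and Xie impose on $\beta_0$ equals $3/2$, so all their conditions on these parameters hold.

\head{Example 1 (recovery can fail at a tie).} Let $\dot y_i=u_i$ and $y(0)=(1,0)$. Let $M_1,M_2>0$ be arbitrary; in particular, they may be large enough for A4. Under full information, the first quantizer argument of agent 1 is exactly $\frac12$. The encoder vector at time $T$ is $(2,0)$, and so $y_2^\star(2T)=1$.

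Under output feedback, the observer error of agent 2 is identically zero. For agent 1, solving the error equation gives, on $[0,T)$,
\[
\hat\varrho_{11}=y_1+\Bigl(\frac t\eps-1\Bigr)e^{-t/\eps},\qquad
\hat\varrho_{12}=\frac t{\eps^2}e^{-t/\eps},\qquad
\dot y_1=-\min\{\hat\varrho_{12},M_2\}.
\]
We have $\int_0^\infty\hat\varrho_{12}=1$, and $\hat\varrho_{12}\ge M_2$ on $[\eps,2\eps]$ for small $\eps$. Thus $0<y_1(T)\le1-M_2\eps$. The difference $\hat\varrho_{11}(T)-y_1(T)$ is positive and $o(\eps)$, so $0<\overline s_1(T)<1$. Both agents therefore send the symbol $0$ at time $T$, and $y_2(2T)=0$. Consequently
\[
|y_2(2T)-y_2^\star(2T)|=1\qquad\text{for all sufficiently small }\eps.
\]

\head{Example 2 (levels without a margin can fail).} Let $\dot y_i=y_i+u_i$, and let $\Omega$ be the single point $y(0)=(\frac13,\frac13)$. It is tie-free by Remark 2. Here $\varrho_{i1}^\star=\varrho_{i2}^\star\equiv\frac13$, so $M_1=M_2=\frac13$ satisfies $M_m\ge\sup|\varrho_{im}^\star|$. By symmetry, $\cL\xi_k=0$ for all $k$. Hence
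\[
\dot y_i=y_i-\overline\varrho_{i2}\ge y_i-\tfrac13,\qquad \dot y_i(0)=\tfrac13>0,
\]
and $y_i(t)\to\infty$ for every $\eps$.

\section{Conclusion}

Identity \eqref{key} turns the ESO-based loop into an integrator network with a small encoder error. One induction and one compactness argument then complete the analysis. Under A1--A4 and the original parameter conditions, observer convergence and practical consensus hold throughout the compact set of initial states. The full-information outputs are recovered from every tie-free state. At the remaining states, which form a null set, recovery can fail as originally stated, but it holds once ties may be rounded either way.

\end{document}
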